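# VC dimension theory for forgetting in an environment that reacts to its samples

Claude

*Autonomous unpublished manuscript*

**Abstract** On independent samples, a binary learning system with VC dimension $h$ and forgetting parameter $\alpha$ has generalization error $O(\sqrt{h\alpha})$. We study environments that change in response to past samples, with arbitrary labels and no mixing assumption. The error considered is the expected uniform deviation of the weighted empirical risk from the identically weighted conditional risk. Suppose that the input distribution can always be forecast $\ell$ steps ahead within squared Hellinger distance $\ell\Delta$. For small $h\alpha$ and $h\Delta$, we prove that the worst-case error has exact order
$$\sqrt{h\alpha}+h\sqrt\Delta\,\log\big(1+\sqrt{L/h}\big),\qquad L=\log\frac{e}{h\Delta}.$$
For every fixed class of finite VC dimension and infinite Littlestone dimension, the second term becomes $\sqrt\Delta\log\log(1/\Delta)$. The upper bound covers drift of at most $\Delta$ per step in total variation. In that narrower model it is sharp for $h\ge L$, and sharp within a factor $O(\log(eL/h))$ otherwise. We also give a bound, valid for every process, in which the reaction of the environment is simply added to $\alpha$.

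## 1 Introduction

A system that learns for a long time has to discount its old samples. Akaho [1] asked how much generalization this costs. He gave the sample of age $i$ a weight proportional to $(1-\alpha)^i$ and, by the method of Vapnik and Chervonenkis [2], arrived at a confidence interval of width $O(\sqrt{h\alpha})$. He proposed to choose $\alpha$ from this interval. His samples are independent and identically distributed, and he left the explicit treatment of a changing environment open.

A change of environment has two effects.

(1) The average risk over the past lags behind the present risk.

(2) If the change depends on earlier samples, as when users respond to the predictions of the system, the confidence interval itself may fail. For example, one threshold function can fit any number of random labels when the inputs are chosen by bisection.

The first effect has been analyzed for independent samples [3, 4, 5, 6] and for mixing samples [7, 8]. The second is our subject. In an unrestricted environment it is governed by sequential complexities and the Littlestone dimension [9, 10, 11], which give no convergence for thresholds or perceptrons. The VC dimension suffices again if the input distributions are confined to a suitable fixed family, such as those of bounded density [12, 13, 14]. A fixed concept under boundedly many abrupt changes is studied in [15].

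A distribution that drifts by $\Delta$ per step is not confined in this way, since after about $1/\Delta$ steps it can be anywhere. Treating it as constant over short windows, as in [4, 5], leads to an error term $(h\Delta)^{1/3}$.

In this paper we determine the exact order of the error when the speed of reaction is bounded in Hellinger distance. The environment can overfit on many time scales at once, and the VC dimension limits how many of these scales can contribute together.

## 2 Generalization problem in a reacting environment

Let $\{f(\boldsymbol x,\boldsymbol w)\}$ be a class of $\{0,1\}$-valued functions with VC dimension at most $h$, where $h\ge1$. To avoid questions of measurability, the class is countable and the input space is standard Borel. Logarithms are natural, and $C,c$ denote positive absolute constants.

The history up to time $t\in\mathbb Z$ is a $\sigma$-field $\mathcal F_t$ in a filtration, and it includes the sample $(\boldsymbol x_t,y_t)$. Let $P_t$ be the law of $\boldsymbol x_t$ given $\mathcal F_{t-1}$, and let
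$$R_t(\boldsymbol w)=\Pr[f(\boldsymbol x_t,\boldsymbol w)\ne y_t\mid\mathcal F_{t-1}].$$
Nothing is assumed about the labels $y_t\in\{0,1\}$.

**Definition 1** *At the current time $t_0$, and for $0<\alpha<1$, put*
$$R_{\rm emp}(\boldsymbol w)=\alpha\sum_{i\ge0}(1-\alpha)^i\,|y_{t_0-i}-f(\boldsymbol x_{t_0-i},\boldsymbol w)|,\qquad \bar R(\boldsymbol w)=\alpha\sum_{i\ge0}(1-\alpha)^iR_{t_0-i}(\boldsymbol w).$$
*The* **generalization error** *is*
$$G=\mathrm E\sup_{\boldsymbol w}|R_{\rm emp}(\boldsymbol w)-\bar R(\boldsymbol w)|.\tag{1}$$

In the setting of [1], $\bar R$ is the ordinary risk. In general, a minimizer of $R_{\rm emp}$ has expected excess risk at most $2G$ with respect to $\bar R$. The lag $\bar R-R_{t_0+1}$ is a separate term, as in [10], and is not included in $G$.

Write $d(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. This is at most $\|P-Q\|_1$ and at most the Kullback–Leibler divergence.

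**Definition 2** *An $\ell$-step* **forecast** *of $P_t$ is an $\mathcal F_{t-1-\ell}$-measurable distribution $Q_{t,\ell}$. A nondecreasing function $\gamma$ is a* **reaction profile** *if there are forecasts with $\mathrm E\,d(P_t,Q_{t,\ell})\le\gamma(\ell)$ for all $t$ and all $\ell\ge1$. The environment has* **reaction speed** *at most $\Delta$ if there are forecasts with*
$$d(P_t,Q_{t,\ell})\le\ell\Delta\quad\text{almost surely, for all }t\text{ and all }\ell\ge1.\tag{2}$$

Changes fixed in advance cost nothing in this definition. Taking $Q_{t,\ell}=P_{t-\ell}$ shows that (2) follows from
$$d(P_s,P_t)\le\Delta|t-s|\quad\text{for all }s,t.\tag{3}$$
In turn, (3) follows from the classical drift condition of [3], imposed here only on the inputs:
$$\|P_{t+1}-P_t\|_1\le\Delta\quad\text{for all }t.\tag{4}$$

## 3 Main result

The first theorem applies to every environment.

**Theorem 1** *If $\gamma$ is a reaction profile, then*
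$$G\le C\sqrt{h(\alpha+\rho)},\qquad \rho=\sum_{\ell\ge1}\frac{\gamma(\ell)}{\ell^2}.\tag{5}$$

One may take for $\gamma(\ell)$ the conditional mutual information $\sup_tI(\boldsymbol x_t;\mathcal F_{t-1}\mid\mathcal F_{t-1-\ell})$.

As an example, let $P_t=P_{\theta_t}$, where $d(P_\theta,P_{\theta'})\le|\theta-\theta'|^2$ and the predictable parameter $\theta_t$ moves by at most $\eta$ per step. Then $\gamma(\ell)=\min(2,\ell^2\eta^2)$ is a profile, and $\rho\le C\eta$. If $\theta_t$ is a bounded statistic averaged with the system's own weights, then $\eta=O(\alpha)$. The order $\sqrt{h\alpha}$ therefore survives this feedback, whether or not the feedback loop is stable.

Under (2), the series $\rho$ is of order $\Delta\log(1/\Delta)$. For small $h$ the true error is smaller than (5) suggests. Put
$$L=\log\frac e{h\Delta},\qquad \psi=h\log\big(1+\sqrt{L/h}\big).$$
Thus $\psi$ is of order $\sqrt{hL}$ for $L\le h$, and of order $h\log(eL/h)$ for $L\ge h$.

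**Theorem 2** *If (2) holds and $0<h\Delta\le1$, then*
$$G\le C\big(\sqrt{h\alpha}+\psi\sqrt\Delta\big).\tag{6}$$

For the converse, let $\mathcal T_h$ be the class of $h$ separate thresholds. Its inputs are the pairs $(j,x)\in\{1,\dots,h\}\times(0,1)$ and one extra point $\star$. Its functions are $f((j,x),\boldsymbol w)=1[x\le w_j]$ and $f(\star,\boldsymbol w)=0$, with rational $w_j$. It has VC dimension $h$ and can be realized by perceptrons with $h+1$ inputs.

**Theorem 3** *If $h\alpha\le c$ and $0<h\Delta\le c$, there is an environment satisfying (3) in which the class $\mathcal T_h$ has*
$$G\ge c\big(\sqrt{h\alpha}+\psi\sqrt\Delta\big).$$

**Theorem 4** *If $h\alpha\le c$ and $0<h\Delta\le c$, each of the following holds in some environment satisfying (4).*

*(i) Some class of VC dimension at most $h$ has $G\ge c\big(\sqrt{h\alpha}+\sqrt{h\Delta\min(h,L)}\big)$.*

*(ii) The class $\mathcal T_h$ has $G\ge c\big(\sqrt{h\alpha}+\sqrt{h\Delta\log L}\big)$.*

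So (6) is sharp even under (4) when $h\ge L$. Moreover, the natural guess $O(\sqrt{h\alpha}+\sqrt{h\Delta})$ is false under (4) already for a single threshold.

**Corollary** *Fix a class of finite VC dimension and infinite Littlestone dimension. For small $\alpha$ and $\Delta$, the supremum of $G$ over environments satisfying (2), or (3), is of order*
$$\sqrt\alpha+\sqrt\Delta\,\log\log(1/\Delta),$$
*with constants depending only on the VC dimension.*

For a class of finite Littlestone dimension the second term is absent [9, 11].

Theorems 2 and 3 give a criterion for the forgetting parameter. For small $h\alpha$ and $h\Delta$, the order $\sqrt{h\alpha}$ is valid for all classes and all environments of reaction speed at most $\Delta$ exactly when $\alpha$ is at least of order $\Delta\psi^2/h$. Slower forgetting does not reduce the order of the worst-case error.

## 4 Mathematical analysis

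We describe the maximizing function in (1) by its values on auxiliary points, and bound its correlation with the noise by the entropy of this description. Such information bounds are due to [16, 17] and were combined with chaining in [18]. Lemma 2 is a Poisson form of an argument in [19], and the domination step of Lemma 3 is related to the coupling in [13]. The new step is to make all time scales share one entropy bound, namely (9) below.

### 4.1 Three lemmas

By monotone convergence, we may assume for the upper bounds that the class is finite. We add the zero function and call the result $\mathcal C$. Put
$$\varphi(x)=h\log(1+x/h).$$
This function is concave. By Sauer's lemma [20], $\mathcal C$ labels any $N$ points in at most $e^{3\varphi(N)}$ ways.

Let $\sigma_t$ be $\mathcal F_t$-measurable signs. For a bounded function $g$, put
$$\xi_t(g)=\sigma_tg(\boldsymbol x_t)-\mathrm E[\sigma_tg(\boldsymbol x_t)\mid\mathcal F_{t-1}].$$
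The second term is an integral against the conditional law of $(\boldsymbol x_t,\sigma_t)$. A random $g$ is held fixed in this integral.

An *advice* is a finite sequence of discrete random variables $A_t$, which may depend on the future. Its *cost* is the sum of conditional Shannon entropies
$$J=\sum_tH(A_t\mid\mathcal F_t,A_{<t}).$$
The cost of two advices given together is at most the sum of their costs.

**Lemma 1** *Let $g_t$ be determined by $\mathcal F_{t-1}$ and $A_{<t}$, and let $\lambda>0$ satisfy $\lambda|g_t|\le1$. Then, for sums over finitely many times,*
$$\mathrm E\sum_t\xi_t(g_t)\le\lambda\,\mathrm E\sum_tP_t(g_t^2)+J/\lambda.\tag{7}$$

*Proof.* Write $g_t^a$ for the function used when the advice takes the values $a$. Let $\pi_t(a_t\mid a_{<t})$ be the conditional law of $A_t$ given $\mathcal F_t$ and $A_{<t}=a_{<t}$. Put
$$Z_t=\sum_{a_{\le t}}\ \prod_{s\le t}\pi_s(a_s\mid a_{<s})\exp\big\{\lambda\xi_s(g_s^a)-\lambda^2P_s((g_s^a)^2)\big\}.$$
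Summation over $a_t$ removes $\pi_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the last exponential has conditional mean at most $1$ given $\mathcal F_{t-1}$. Hence $\mathrm EZ_t\le1$, and so $\mathrm E\log Z_t\le0$. At the final time, keep only the term $a=A$. ∎

A *Poisson sample* of intensity $\mu$ consists of $N$ independent points of law $\mu/\|\mu\|$, where $N$ is Poisson with mean equal to the total mass $\|\mu\|$.

**Lemma 2** *Let $F$ be a random element of $\mathcal C$, independent of a Poisson sample $\Gamma$ of intensity $\mu$. Put $H_0=H(F|_\Gamma\mid\Gamma)$.*

*(i) Some $g\in\mathcal C$, determined by $\Gamma$ and $F|_\Gamma$, has $\mathrm E\mu(F\ne g)\le H_0$.*

*(ii) If $\|\mu\|\le1$, some fixed $g\in\mathcal C$ has $\mathrm E\mu(F\ne g)\le2H_0$.*

*Proof.* Extend the sample to an infinite independent sequence. Let $e_m$ be the entropy of the label of point $m+1$, given that point and the first $m$ labelled points. By exchangeability, $e_m$ is nonincreasing. Therefore
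$$H_0=\mathrm E\sum_{m<N}e_m\ge\mathrm E[Ne_{N-1}]=\|\mu\|\,\mathrm Ee_N.$$
A bit of mean $p$ has entropy at least $2p(1-p)$. So a conditionally independent copy of $F$, given $m$ labelled points, differs from $F$ at the next point with probability at most $e_m$. The best element of $\mathcal C$ given these data does at least as well. This proves (i). For (ii), take $m=0$ and use $H_0\ge\Pr[N\ge1]e_0\ge\|\mu\|e_0/2$. ∎

**Lemma 3** *For finitely many times $t$, let $U_t$ be an $\mathcal F_{t-1}$-measurable set. Suppose that $P_t$ restricted to $U_t$ is at most a nonrandom finite measure $\mu_t$. Put $\mu=\sum_t\mu_t$. Then, with $D$ ranging over the sets $\{f\ne g\}$ for $f,g\in\mathcal C$,*
$$\mathrm E\max_D\big[\#\{t:\boldsymbol x_t\in U_t\cap D\}-4\mu(D)\big]\le C\varphi(\|\mu\|).\tag{8}$$

*Proof.* Keep each $\boldsymbol x_t\in U_t$ with probability $1/2$. By Jensen's inequality, the left side is at most
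$$2\,\mathrm E\max_D[\text{number of kept points in }D-2\mu(D)].$$
This maximum does not decrease when points are added. A Poisson sample of intensity $P_t|_{U_t}$ is nonempty with probability at least $P_t(U_t)/2$. Hence, given the past, the point kept at time $t$ can be coupled to lie in a Poisson sample of intensity $\mu_t$.

Make this replacement for each time, from the last to the first. The left side of (8) is then at most
$$2\,\mathrm E\max_D[\Gamma(D)-2\mu(D)]\le2\,\mathrm E\max_D[\Gamma(D)-2\Gamma'(D)],$$
where $\Gamma,\Gamma'$ are independent Poisson samples of intensity $\mu$. Given the $N$ points of their union, each point independently contributes $+1$ or $-2$ with equal probability. We have $e^{1/3}+e^{-2/3}<2$, and the sets $D$ have at most $e^{6\varphi(N)}$ traces. Thus the maximum has conditional mean at most $18\varphi(N)$. Finally, $\mathrm EN=2\|\mu\|$. ∎

### 4.2 An inequality over many time scales

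Fix integers $0\le k_0\le k_1$ and a positive multiple $n$ of $2^{k_1}$. For each *level* $k\in[k_0,k_1]$, cut $\{1,\dots,n\}$ into *blocks* $I=\{s_I+1,\dots,s_I+2^k\}$. Put $r_I=s_I-2^{k+1}$.

For $t\in I$, let $u_{t,k}$ be an $\mathcal F_{t-1}$-measurable function with values in $[0,1]$. Let $\nu_{t,k}$ be an $\mathcal F_{r_I}$-measurable measure such that $u_{t,k}^2\,\mathrm dP_t\le\mathrm d\nu_{t,k}$. Put
$$\nu_I=\sum_{t\in I}\nu_{t,k},\qquad a_I=4^{-k}\|\nu_I\|,\qquad S=\mathrm E\max_{f\in\mathcal C}\frac1n\sum_{k=k_0}^{k_1}\sum_{t=1}^n\xi_t(u_{t,k}f).$$

**Proposition** *(a) If $\mathrm Ea_I\le b_k$ for all blocks of level $k$, and $B\ge\max(\sum_kb_k,\ h4^{-k_0})$, then $S\le C\sqrt{hB}$.*

*(b) If $a_I\le a$ almost surely for all blocks, $a\ge h4^{-k_0}$, and $K\ge\max(h,\ k_1-k_0+1)$, then $S\le Ch\sqrt a\,\log(eK/h)$.*

*Proof.* In case (b), put $b_k=a$ and $B=Ka$. Let $\hat f$ attain the maximum.

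*Step 1: a common entropy bound.* For each block $I$ of level $k$ and each $i\in\mathbb Z$, draw a Poisson sample $\Gamma_I^i$ of intensity $4^{i-k}\nu_I$, as a function of $\nu_I$ and its own random seed. The seeds are independent of each other and of the environment. Adjoin all seeds to every $\mathcal F_t$, which changes neither $P_t$ nor $\xi_t$. Then $\Gamma^i_I$ is known at time $r_I$, and its mean size is at most $4^ib_k$.

Fix $i$, and call the values of $\hat f$ on $\Gamma_I^i$ the *labels of $I$*. For $j\ge k_0$, define the waiting blocks
$$W_j(t)=\{I:\ \text{level}(I)\ge j,\ \ r_I+2^j\le t<s_I\}.$$
These sets decrease in $j$. Let $H_j(t)$ be the conditional entropy of their labels given $\mathcal F_t$. Then $H_j(t)-H_{j+1}(t)$ is the entropy of the labels of $W_j(t)$, given $\mathcal F_t$ and the labels of $W_{j+1}(t)$. Put
$$\delta_j^i=\frac1n\sum_{t\in\mathbb Z}\big(H_j(t)-H_{j+1}(t)\big)\ge0.$$

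The set $W_{k_0}(t)$ has at most two blocks of each level, and their points are known at time $t$. Hence $H_{k_0}(t)\le3\varphi(2\cdot4^iB)$. This set is empty for all but at most $3n$ times, so
$$\sum_j\delta_j^i\le C\varphi(4^iB).\tag{9}$$

*Step 2: advice.* Let advice $(j,i)$ reveal the labels of each block $I$ of level at least $j$ at time $r_I+2^{j+1}$. Every such time $\tau$ is a multiple of $2^j$.

Take any $t$ with $\tau-2^j\le t<\tau$. The blocks revealed at $\tau$ belong to $W_j(t)$, and those of $W_{j+1}(t)$ were revealed before $\tau$. So the cost incurred at $\tau$ is at most $H_j(t)-H_{j+1}(t)$. Averaging over $t$ and summing over $\tau$ gives the total cost
$$J^{j,i}\le n2^{-j}\delta_j^i.\tag{10}$$

*Step 3: approximation.* Let $I$ have level $k\le j$. Choose $g_I^{j,i}\in\mathcal C$ to minimize the conditional mean of $\nu_I(\hat f\ne g)$, given $\mathcal F_{s_I}$ and advice $(j,i)$ up to time $s_I$. Put
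$$V_k^{j,i}=\sum_{\text{level}(I)=k}\mathrm E\,\nu_I(\hat f\ne g_I^{j,i}).$$

Take $t$ with $s_I-2^k\le t<s_I$, so that $I\in W_k(t)$. The information used by $g_I^{j,i}$ includes $\mathcal F_t$ and the labels of $W_{j+1}(t)$. If $j=k$, it also includes the labels of $I$.

Condition on $\mathcal F_t$ with the seed of $\Gamma_I^i$ left out, and on the labels of $W_{j+1}(t)$. Then $\nu_I$ is fixed, and $\Gamma_I^i$ is a Poisson sample independent of $\hat f$. The entropy $H_0$ of Lemma 2 has mean at most $H_k(t)-H_{j+1}(t)$. Apply that lemma, average over $t$, and sum over $I$. We obtain
$$V_k^{k,i}\le n2^k4^{-i}\delta_k^i,\tag{11}$$
and, in case (b) with $4^ia\le1$,
$$V_k^{j,i}\le2n2^k4^{-i}\sum_{l=k}^j\delta_l^i.\tag{12}$$

Now let $p,p'$ be two index pairs $(j,i)$. Let $\tilde u_t$ be predictable, with $0\le\tilde u_t\le\min(u_{t,k},1/\lambda)$. Lemma 1, applied with both advices, gives
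$$\mathrm E\sum_{\text{level}(I)=k}\ \sum_{t\in I}\xi_t\big(\tilde u_t(g_I^p-g_I^{p'})\big)\le\lambda(V_k^p+V_k^{p'})+\frac{J^p+J^{p'}}{\lambda}.\tag{13}$$

*Step 4: chaining over sample sizes.* Fix an integer $i_0\le k_0$. For $t$ in a block $I$ of level $k$, abbreviate $u=u_{t,k}$, $g^i=g_I^{k,i}$ and $u^{(i)}=u\,1[u\le2^{k-i}]$. Pointwise,
$$u\hat f=ug^{i_0}+\sum_{i>i_0}u^{(i)}(g^i-g^{i-1})+\sum_{i\ge k}(u^{(i)}-u^{(i+1)})(\hat f-g^i).\tag{14}$$
Both series converge uniformly. Let $S_0$ be the contribution of the terms $ug^{i_0}$ to $S$.

For the first series, use (13) with $\lambda=2^{i-k}$. By (10) and (11), the pair $(k,i)$ contributes at most $5\cdot2^{-i}(\delta_k^i+\delta_k^{i-1})$ to $S$. By (9), the sum over *all levels* is at most $C2^{-i}\varphi(4^iB)$.

In the second series, the weight is at most $2^{k-i}$ and vanishes outside $U_t=\{u>2^{k-i-1}\}$. On $U_t$ we have $P_t\le4^{i-k+1}\nu_{t,k}$. Apply Lemma 3 conditionally on $\mathcal F_{s_I}$, with $\mu=4^{i-k+1}\nu_I$. The expected sum over $t\in I$ is at most
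$$2^{k-i}\big(5\,\mathrm E\mu(\hat f\ne g^i)+C\varphi(4^{i+1}B)\big).$$
By (11) and (9), the pair $(k,i)$ therefore contributes at most $C2^{-i}\varphi(4^iB)$ to $S$. Only levels $k_0\le k\le i$ occur in this series. Altogether,
$$S\le S_0+C\sum_{i\ge i_0}\big(1+(i-k_0)_+\big)\,2^{-i}\varphi(4^iB).\tag{15}$$

*Step 5: case (a).* Define the real number $i_*\le k_0$ by $4^{i_*}B=h$. We have $\varphi(4^iB)\le4^iB$ for $i\le i_*$, and $\varphi(4^iB)\le Ch(1+i-i_*)$ for $i\ge i_*$. So the sum in (15) is at most $C\sqrt{hB}$ for every $i_0$.

For $0<\lambda\le1$, Lemma 1 gives $S_0\le\sum_k(\lambda+J^{k,i_0}/(n\lambda))$. By (9) and (10), the costs tend to zero as $i_0\to-\infty$. Letting first $i_0\to-\infty$ and then $\lambda\to0$ proves (a).

*Step 6: case (b), by chaining over time scales.* Let $i_0$ be the largest integer with $4^{i_0}a\le1$. Then $i_0\le k_0$ and $2^{-i_0}\le2\sqrt a$. The sum in (15) is at most
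$$2\sqrt a\sum_{m\ge0}(1+m)2^{-m}\varphi(4^mK)\le Ch\sqrt a\,\log(eK/h).$$

To bound $S_0$, write
$$g_I^{k,i_0}=g_I^{k_1+1,i_0}+\sum_{j=k}^{k_1}\big(g_I^{j,i_0}-g_I^{j+1,i_0}\big).$$
Advice $(k_1+1,i_0)$ is empty, so the first term is predictable and contributes zero. For the other terms, use (13) with $\lambda=2^{i_0-(k+j)/2}\le1$. By (10) and (12),
$$S_0\le5\cdot2^{-i_0}\sum_k\sum_{j\ge k}2^{-(j-k)/2}\sum_{l=k}^{j+1}\delta_l^{i_0}.$$
For fixed $m=j-k$, each $\delta^{i_0}_l$ occurs at most $m+2$ times. Hence (9) gives $S_0\le C\sqrt a\,\varphi(K)$, which proves (b). ∎

### 4.3 Proofs of Theorems 1 and 2

Let $G_n$ be the quantity (1) with equal weights on the latest $n$ samples, which we number $1,\dots,n$. The exponential weights are the mixture of these windows with probabilities $\pi_n=n\alpha^2(1-\alpha)^{n-1}$. Thus $G\le\sum_n\pi_nG_n$. Since $\sum_n\pi_n/n=\alpha$, concavity shows that it is enough to prove (5) and (6) for $G_n$, with $1/n$ in place of $\alpha$.

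The loss equals $y+(1-2y)f(\boldsymbol x)$. Its first term contributes at most $n^{-1/2}$. Because $0\in\mathcal C$, it remains to bound $\mathrm E\max_f n^{-1}\sum_t\xi_t(f)$ for the two choices $\sigma_t=\pm(1-2y_t)$.

Given levels $k_0\le k_1$ with $2^{k_1}\le n$, put $q_k=Q_{t,3\cdot2^k}$ for $k\le k_1$, and $q_{k_1+1}=0$. Identify $P_t$ and these measures with densities $p,q_k$ with respect to their sum. Define
$$v_k=\min\big\{1,\,2\sqrt{q_{k_0}/p},\dots,2\sqrt{q_k/p}\big\},\qquad u_{t,k}=v_k-v_{k+1},\qquad \nu_{t,k}=4(\sqrt{q_k}-\sqrt{q_{k+1}})^2,$$
with $v_k=0$ where $p=0$. Then $u_{t,k}^2\,p\le\nu_{t,k}$. As a measure, $\nu_{t,k}$ depends only on $q_k$ and $q_{k+1}$, so it is known at time $t-1-3\cdot2^k\le r_I$. Its mass satisfies
$$\|\nu_{t,k}\|\le8d(P_t,q_k)+8d(P_t,q_{k+1})\quad(k<k_1),\qquad\|\nu_{t,k_1}\|=4.\tag{16}$$

We have $\sum_ku_{t,k}=v_{k_0}$. The leftover weight $1-v_{k_0}$ contributes, per step, at most
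$$2\,\mathrm E\int(p-2\sqrt{pq_{k_0}})_+\le2\,\mathrm E\,d(P_t,q_{k_0}).\tag{17}$$
To apply the Proposition, we pad the window with $u=\nu=0$ up to a multiple of $2^{k_1}$. This at most doubles its length.

*Theorem 1.* Put $\beta=\rho+1/n$. Since $G_n\le1$, we may assume $h\beta\le1/4$. Take $k_1=\lfloor\log_2n\rfloor$, and let $k_0$ be the least integer with $4^{k_0}\beta\ge h$. Then $0\le k_0\le k_1$, because $4^{k_1}\beta\ge n/4\ge h$.

Monotonicity of $\gamma$ gives $\sum_{k\ge0}2^{-k}\gamma(3\cdot2^k)\le6\rho$. By (16), part (a) applies with $B=C\beta$. The leftover (17) is at most $12\rho\,2^{k_0}\le24\sqrt{h\beta}$. ∎

*Theorem 2.* We may assume $n\ge h$. Take
$$k_1=\lfloor\log_2\min(n,1/\Delta)\rfloor,\qquad k_0=\min\big(k_1,\lceil\log_2\sqrt{h/\Delta}\,\rceil\big).$$
The leftover (17) is at most $12\sqrt{h\Delta}$. Part (a), applied to the single level $k_1$ with $B=4\cdot2^{-k_1}$, bounds that level by $C\sqrt{h(1/n+\Delta)}$.

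There are at most $L$ other levels, and (16) gives $a_I\le72\Delta$ on them. If there are any, then $4^{k_0}\Delta\ge h$. For $L\le h$, apply part (a) with $B=72L\Delta$. For $L>h$, apply part (b) with $a=72\Delta$ and $K=L$. Both give $C\psi\sqrt\Delta$. Finally, $\sqrt h\le C\psi$. ∎

### 4.4 Proofs of the lower bounds

In all constructions the labels are independent fair coins, so $\bar R\equiv1/2$. Write $\varepsilon_t=2y_t-1$ and $F=2f-1$. Ties are broken by further fair coins, which are part of the history.

Let $n$ be the largest power of two not exceeding $1/(2\alpha)$, and let the current time be $n$. We select a function $\hat F$ using samples $1,\dots,n$, in such a way that $\mathrm E[\varepsilon_t\hat F(\boldsymbol x_t)]\ge0$ for each $t$. Older samples contribute zero in expectation, and the latest $n$ weights are at least $\alpha/2$. Hence $G$ is at least $1/16$ of the *gain*
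$$\frac1n\sum_{t=1}^n\mathrm E[\varepsilon_t\hat F(\boldsymbol x_t)].$$

If $X$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, and $\mu=\mathrm EX^2\ge1$, then $\mathrm EX^4\le4\mu^2$. Hölder's inequality gives
$$\mathrm E|X|\ge\sqrt\mu/2.\tag{18}$$

Independent uniform inputs on $h$ shattered points, with the majority label chosen at each point, have gain at least $c\sqrt{h\alpha}$ by (18). It remains to obtain the terms involving $\Delta$. These are all at most $\sqrt{hL\Delta}$, so we may assume $\alpha<L\Delta$.

Call a power of two $T$ a *period* if
$$16\sqrt{h/\Delta}\le T\le\min(n/2,\,1/\Delta).$$
The ratio of the two ends is at least $e^{(L-1)/2}/(128L)$. Since $h\Delta$ is small, the number $K$ of periods is at least $L/2$. In the constructions below, the input is $\star$ outside the times $1,\dots,n$.

**Proof of Theorem 3.** Give each of the $h$ thresholds a complete binary tree with $D$ generations. Assign a period $T_v$ to each node $v$, strictly decreasing from parent to child, so that each period is used by at most $M$ nodes in all. This is possible with
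$$(D,M)=(1,\lceil h/K\rceil)\ \text{ if }K\le h,\qquad (D,M)=(\lfloor\log_2(1+K/h)\rfloor,\,1)\ \text{ if }K>h.$$
At time $t$, node $v$ has an atom of mass
$$m_v(t)=\frac{\Delta T_v}{64M}\sin^2\frac{\pi t}{T_v}.$$
The position of this atom is constant on each of the successive blocks of length $T_v$. The masses sum to at most $1/32$, and the rest is on $\star$.

Positions are defined recursively. A node starts each block with an open interval and puts its atom at the midpoint. During the block, its left child runs its own successive blocks. The child starts from the left half and passes the output of each block to the next. The right child does the same in the right half. This produces one interval on each side of the atom. For a leaf, these are simply the two halves.

Let $X$ be the sum of $\varepsilon_t$ over the samples drawn from the node's own atom during the block. The block outputs the right interval if $X>0$, and the left one if $X<0$. The root starts from $(0,1)$ and also passes each output to its next block. The selected threshold is a rational point of its last output.

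We check (3). Let $\ell=|t-s|$, and treat atoms of different nodes as distinct, which can only increase $d$. An atom moves only at a zero of its sine. Hence node $v$ contributes at most
$$\frac{\Delta}{32M}\min(T_v,\ \pi^2\ell^2/T_v)$$
to $d(P_s,P_t)$. The sum over all nodes is at most $\pi\ell\Delta/8$. The point $\star$ contributes no more than this sum, because $z\mapsto\sqrt{1-|z|^2}$ is 1-Lipschitz on $|z|^2\le1/2$. So (3) holds.

To compute the gain, condition on the node from which each sample is drawn. These nodes are independent of the labels, so the left and right choices of all blocks are independent fair coins. Call a block *followed* if every ancestor block chooses the side containing it. In generation $g=0,\dots,D-1$, this has probability $2^{-g}$.

In a followed block, $\hat F$ at the atom is the sign of $X$. In any other block, it is determined by the choices of the ancestors, and the contribution has mean zero. By exchangeability within a block, every sample contributes a nonnegative mean. Each block contributes $2^{-g}\mathrm E|X|$, where $\mathrm EX^2=\Delta T_v^2/(128M)\ge1$.

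Generation $g$ has $2^g$ nodes. By (18), the gain is at least $c\,hD\sqrt{\Delta/M}$. For both choices of $(D,M)$, this is at least $c\psi\sqrt\Delta$. ∎

**Proof of the Corollary.** The upper bound is Theorem 2. A class of infinite Littlestone dimension contains, for every $m$, points $x_1,\dots,x_m$ and functions $f_1,\dots,f_m$ with $f_j(x_i)=1[i\le j]$. This is due to Shelah; see [21]. For $h=1$, the constructions for Theorem 3 use finitely many inputs and thresholds, with $\star$ acting as a point to the right of them all. They can therefore be carried out in the given class. ∎

**Proof of Theorem 4.** The oscillating masses above need not satisfy (4). Instead, we let the same mass serve every time scale as it ages.

Each part uses $M\le h$ copies of a construction, on disjoint sets of inputs, and a set of periods whose largest element is $T$. Divide time into epochs of length $2T$. At each step $j=1,\dots,T$ of an epoch, each copy moves mass $m=\Delta/(2M)$ from $\star$ to a new *site* $j$. In the second half of the epoch, the sites are returned to $\star$ one per step. Thus (4) holds.

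Fix a copy and an epoch. Consider the dyadic blocks $I\subset\{1,\dots,T\}$ whose lengths are among the chosen periods. The *cell* of $I$ consists of the samples drawn during the second half of $I$ from sites created during its first half. Cells are disjoint, and the cell of $I$ has mean size $\mu_I=m|I|^2/4$. Labels outside the cells will not affect the values $\hat F(\boldsymbol x_t)$, so those samples contribute zero.

*Part (ii).* Take $M=h$ and the largest $\lceil K/2\rceil$ periods, so that $\mu_I\ge2^K$. Each site is an atom. Maintain an open interval of thresholds, initially $(0,1)$. Put each new site at its midpoint and keep the right half.

Let $X_I$ be the sum of $\varepsilon_t$ over the cell of $I$. Call $I$ *triggered* if $|X_I|\ge z\sqrt{\mu_I/2}$, where $z$ is chosen below. When a triggered block ends, return to the interval that was current at its start. All sites of $I$ lie in that interval. Keep the part to the right of all these sites if $X_I>0$, and the part to their left otherwise. Blocks that end together are processed from the smallest up.

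A threshold in the final interval gives every site of a maximal triggered block $I$ the sign of $X_I$. It gives $+1$ to all other sites.

Condition on the site of each sample. Reversing all signs in one cell changes no trigger. Unless its block is a maximal triggered block, it changes no value of $\hat F$ on the sites either. So only maximal triggered blocks contribute to the mean, each by $|X_I|$. By exchangeability within a cell, each sample contributes a nonnegative mean.

By Stirling's formula, a sum of $N$ fair signs has modulus at least $z\sqrt N$ with probability at least $e^{-C_0z^2}$, for $1\le z\le\sqrt N$ and an absolute constant $C_0$. Take $z^2=(\log K)/C_0$. By Chebyshev's inequality, with probability at least $1/2$, all blocks containing a given site have cells of size at least $\mu_I/2$. Given the sites of the samples, these blocks are then triggered independently, each with probability at least $1/K$.

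Hence each site lies in a triggered block with probability at least $1/6$. The gain is at least $chz\sqrt m\ge c\sqrt{h\Delta\log L}$.

*Part (i).* For $h=1$, use part (ii). For $h\ge2$, put $D=\min(K,h-1)$ and $M=\lfloor h/(D+1)\rfloor$. Choose periods $T_1<\dots<T_D$, and put $T_0=1$.

Site $j$ is uniform on the $2^D$ inputs $(\omega,v)$, where $v\in\{0,1\}^D$ and $\omega$ records the history from time $1$ until the site is created. A *key* $\theta_j\in\{0,1\}^D$ labels the site by $F(\omega,v)=(-1)^{\theta_j\cdot v}$.

For a block $I$ of length $T_k$ and $\tau\in\{0,1\}^{D-k}$, we define keys $\Theta(I,\tau)$ for the sites of $I$, all ending in $\tau$. For $k=0$, the key is $\tau$. For $k\ge1$, form two candidates, one for each $b\in\{0,1\}$, by joining the keys $\Theta(I',(b,\tau))$ over the sub-blocks $I'$ of length $T_{k-1}$. Keep the candidate with the larger score $\sum\varepsilon_tF(\boldsymbol x_t)$ on the cell of $I$. The block of length $T_D$ determines the final keys of the epoch.

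For each complete history, define a function by these keys on the sites of that history, and by $f=0$ elsewhere. These functions form the class for one copy, and we take the product over the copies.

A set shattered in one copy lies on the sites of a single history. Take a point of its latest site $j$. All functions equal to $1$ there share the history before $j$. Given this history, $\theta_j$ determines all earlier keys. Indeed, earlier epochs are complete, and each earlier site of the present epoch lies in a completed block whose parent contains $j$. So these functions give at most $2^D$ patterns on the set, which therefore has at most $D+1$ points. The product class has VC dimension at most $M(D+1)\le h$.

It remains to compute the gain. For fixed $(I,\tau)$, the candidate keys on the first half of $I$ are known at its midpoint. They differ in coordinate $k$, so the candidates disagree on half the mass of each of these sites. Half the difference of their scores is then a sum as in (18), with $\mu=\mu_I/2\ge1$. Both scores have mean zero, so the winning score has mean at least $\frac12|I|\sqrt{m/8}$. Samples on which the candidates agree contribute zero. The others contribute a nonnegative mean, by exchangeability.

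Now condition on the site and the vector $v$ of every sample. By sign reversal, each choice is a fair coin given the labels and tie-breaking coins of all shorter blocks. Conditioning successively, the suffix $\tau$ finally used for $I$ is uniform and independent of the cells of $I$ and its sub-blocks. The bounds for fixed $\tau$ therefore hold for the final keys.

Summing over blocks, periods and copies, the gain is at least $cMD\sqrt{\Delta/M}\ge c\sqrt{h\Delta\min(h,L)}$. ∎

## 5 Concluding remarks and future work

We have found the exact worst-case order of the generalization error (1) for environments of bounded reaction speed, when $h\alpha$ and $h\Delta$ are small. The VC dimension controls this error without independence, mixing or a dominating measure. For a class of infinite Littlestone dimension, reaction can cause an error that no lengthening of the memory removes.

Under the narrower condition (4), the case $h<L$ is not fully settled. For fixed $h$, the worst-case term in $\Delta$ lies between the orders $\sqrt{\Delta\log\log(1/\Delta)}$ and $\sqrt\Delta\,\log\log(1/\Delta)$.

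Our bounds are in expectation and concern the weighted risk $\bar R$. A rule for choosing $\alpha$ from data would also need exponential tail bounds and control of the lag. The extension to real-valued functions is another natural next step.
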